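# A Log-Star Memory Law for Sensing-Only Cooperation with Two Primary Users in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When secondary users relay for a single primary user (PU), randomized policies that use only the current busy/idle sensing result are known to be optimal. We show that this fails with two PUs, and we determine how much memory is needed instead. We consider two symmetric PUs with Bernoulli arrivals, at a small distance $\epsilon$ from capacity. One secondary user senses perfectly, observes nothing else, and has no binding power budget. It assists one PU at a time and may transmit only when both are idle. For every $M\ge2$, the best time-invariant randomized policy with $M$ memory states, tuned to the load, falls short of the optimal secondary throughput by a factor of order $(\ln\cdots\ln(1/\epsilon))^{\Theta(1)}$. There are exactly $M-2$ logarithms, each truncated below at one, and the constants do not depend on $M$. Consequently, $\log^*(1/\epsilon)+O(1)$ states are necessary and sufficient to retain a sufficiently small fixed fraction of the optimum.

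## I. Introduction

In a cognitive radio network, a secondary user (SU) transmits in the slots that a licensed primary user (PU) leaves unused. The SU can create more such slots by relaying PU packets, since the PU queue then empties sooner. The natural state of this control problem is the PU queue length, which the SU cannot see.

Urgaonkar and Neely [1] solved the problem for PU loads that are sustainable without help. Chatzidiamantis, Matskani, Georgiadis, Koutsopoulos and Tassiulas [2] removed that restriction. They proved that, with one PU, randomizing on the current sensing result achieves every SU rate that full queue information achieves, even if PU priority is waived. They mention multiple PUs as a subject for further work.

Control from empty/nonempty information has also been studied in scheduling. Mohan, Gopalan and Kumar [3] show that it suffices for stability on several interference graphs. On paths with four or more queues, it cannot minimize the total backlog at all loads. Memory is used for cognitive medium access in [4], and memory lower bounds are known for hypothesis testing [5] and load balancing [6].

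Two queues under a memoryless sensing policy form a reflected walk in a quadrant. Power laws for reaching the corner are classical in that setting [7], [8], and they suggest a polynomial loss without memory. A related repulsion from the empty state occurs in heavily loaded polling systems [9]. These works analyze given dynamics. We know of no earlier bound on the probability of an empty system that covers all controllers of a given size.

In this work we show how far the theorem of [2] extends to two PUs. The PUs are symmetric, have Bernoulli arrivals, and are within $\epsilon$ of capacity. The SU has ample power, observes only perfect sensing results, and needs both PUs to be idle. Our contributions are the following.

1. We bound the throughput of every time-invariant randomized policy with $M$ memory states, even if its probabilities depend arbitrarily on $\epsilon$. One or two states lose a power of $1/\epsilon$, three states lose a power of $\ln(1/\epsilon)$, four states lose a power of $\ln\ln(1/\epsilon)$, and so on.
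2. We construct policies that match this bound for every $M\ge2$, up to the exponent and a constant factor.
3. We deduce that keeping the loss below a sufficiently large constant takes $\log^*(1/\epsilon)+O(1)$ states. With deterministic memory updates it takes $\Omega(\ln(1/\epsilon))$ states.

The proofs use three standard tools: Lyapunov functions of Lamperti type [10], the Poisson equation for finite Markov chains, and a change of measure.

Section II describes the model. Section III characterizes the throughput achievable with $M$ states, Section IV derives the memory requirements, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. System Model Parameters

Time is slotted. There are two PUs, which do not interfere with each other, and one infinitely backlogged SU, whose own transmissions interfere with both. Fix $0<r<r+\gamma\le1$. A PU transmission succeeds with probability $r$ without assistance and $r+\gamma$ with assistance at full power. The numerical examples of [2] have $r=\gamma=0.4$.

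The total service capacity is $\kappa=2r+\gamma$. The queues start empty and evolve as
$$Q_i(t+1)=Q_i(t)-S_i(t)\mathbf 1\{Q_i(t)>0\}+A_i(t),\qquad i=1,2. \tag{1}$$
Given the past and the decisions made in slot $t$, the four variables $A_i(t),S_i(t)$ are independent and Bernoulli. The mean $\mu_i(t)$ of $S_i(t)$ is controlled by the SU, and each $A_i(t)$ has mean
$$\lambda=(\kappa-\epsilon)/2.$$

The letters $c,C$ denote positive constants that depend only on $r,\gamma$ and may change from line to line. We assume $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le\gamma/2$ is a sufficiently small such constant. Then $\lambda-r\ge\gamma/4$ and $\lambda(1-\lambda)\ge\sigma^2:=r\gamma/2$.

We write $\Delta X=X(t+1)-X(t)$, and $\mathbb E_t$ for expectation given the history at the beginning of slot $t$. The *drift* of $X$ is $\mathbb E_t\Delta X$.

### B. Available Controls

At the beginning of each slot the SU senses, without error, which PUs are busy.

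- If some PU is busy, the SU may assist one PU at one of finitely many power levels. This raises that PU's success probability to a value in $[r,r+\gamma]$.
- If both PUs are idle, the SU may send its own packet. We normalize its success probability to one.

The power budget permits full power in every slot.

### C. Admissible Policies and Performance Objective

Let $W=Q_1+Q_2$. As in [2], a policy is *admissible* if the queues are mean-rate stable, that is, $\mathbb EW(t)/t\to0$. Its throughput $\bar r$ is the lower limit of the expected fraction of slots that carry SU packets. We compare three classes of admissible policies.

- Policies in $\mathcal C_1$ may use the entire history, including the queue lengths.
- Policies in $\mathcal C_2$ may in addition silence both PUs in order to send an SU packet.
- Policies in $\mathcal C_0(M)$ keep a memory $Z(t)$ with $M$ possible values. The control and $Z(t+1)$ are drawn jointly from a distribution that depends only on $Z(t)$ and the current sensing result.

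The distributions in the last class may depend arbitrarily on $r,\gamma,\epsilon$. Anything retained between slots, including a clock, counts as memory. The class $\mathcal C_0(1)$ is the two-PU version of the class proposed in [2].

Let $R^\star$ and $R_M$ be the suprema of $\bar r$ over $\mathcal C_2$ and $\mathcal C_0(M)$. We study the *loss*
$$K_M(\epsilon)=R^\star/R_M\ge1 .$$
For one PU, the corresponding loss equals one already at $M=1$ [2]. For two PUs we will show that it is governed by $x_{M-2}$, where
$$x_0=1/\epsilon,\qquad x_{j+1}=\max\{1,\ln x_j\}.$$

## III. Characterization of the Throughput Achievable with $M$ States

We first express the problem in terms of unused service capacity. We then bound all policies in $\mathcal C_0(M)$, and finally construct policies that meet the bound.

### A. Waste and Blocks

A slot is a *boundary slot* if some queue is empty, and an *interior slot* otherwise. Its *waste* is
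$$u(t)=\kappa-\sum_{i}\mu_i(t)\mathbf 1\{Q_i(t)>0\}\in[0,2],$$
where $\mu_i=0$ for a silenced PU. Every boundary slot has $u\ge r$. By (1),
$$W(t)=W(0)+\sum_{s<t}(u(s)-\epsilon)+N(t), \tag{2}$$
where $N$ is a martingale with $N(0)=0$ and $\mathbb E_t(\Delta N)^2\le1$.

Every admissible policy therefore has long-run mean waste $\epsilon$. An SU transmission has waste $\kappa$, so $\bar r\le\epsilon/\kappa$. To attain this bound in $\mathcal C_2$, take each slot for the SU with probability $\epsilon/\kappa$, and otherwise assist a uniformly chosen PU. Each queue is then offered i.i.d. service of rate $\lambda$ and is mean-rate stable. Hence
$$R^\star=\epsilon/\kappa. \tag{3}$$

From now on, all policies have finite memory as in Section II-C. A *block* of level $w\ge1$ and ratio $\Lambda\ge2$ starts in an arbitrary state with $W(0)=w$. It ends at the first time $\tau$ at which $W\notin(w/\Lambda,\Lambda w)$. Its mean length and mean waste are
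$$T=\mathbb E\tau,\qquad U=\mathbb E\sum_{t<\tau}u(t).$$

The *free process* of a policy is obtained by applying its interior rule in every slot and deleting the indicator in (1). It agrees with the real process up to the first boundary slot. Its memory, controls and services are independent of its arrivals.

**Lemma 1.** *Every block satisfies*
$$T\le Cw^2e^{C\epsilon w},\qquad \mathbb EW(\tau)=w+U-\epsilon T,\qquad \frac w4\le U+\epsilon T+\frac Tw, \tag{4}$$
*where $C$ may depend on $\Lambda$. Moreover, for $n\ge1$, each free queue leaves $(0,n)$ in mean time at most $Cn^2$ from any state.*

*Proof.* See Appendix A. ∎

### B. Limits of Policies in Class $\mathcal C_0(M)$

Fix a policy in $\mathcal C_0(M)$ with $\bar r>0$, and put $K=\max\{2,\epsilon/\bar r\}$. Waste pushes $W$ away from zero, so a policy with small $K$ cannot be wasteful over a long range of levels.

**Proposition 2.** *Fix $\Lambda\ge2$, on which the constants may depend. Let $0<\delta\le1$, $L\ge1$ and $n\le c\delta/\epsilon$. If every block of ratio $\Lambda$ and level $w\in[L,n]$ has $U\ge\delta w$, then $n\le LK^{C/\delta}$.*

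*Proof.* See Appendix B. ∎

In interior slots the sensing result is constant, so the memory moves as an autonomous Markov chain. Call its transition matrix $P$. For a set $\mathcal B$ of memory states, let $t_{\mathcal B}(z)$ be the mean time for this chain to reach $\mathcal B$ from $z$, with $t_{\mathcal B}=0$ on $\mathcal B$. Define the *time scales*
$$H_k=2+\min_{|\mathcal B|=k}\max_z t_{\mathcal B}(z)\quad(1\le k\le M),\qquad H_0=\infty .$$
Thus $2=H_M\le\dots\le H_1\le\infty$. Waste is unavoidable at levels that lie between consecutive time scales.

**Proposition 3.** *Suppose $H_k<\infty$. Every block of ratio $2$ and level*
$$CH_k\le w\le c\min\bigl\{\sqrt{H_{k-1}/H_k},\,1/\epsilon\bigr\}$$
*has $U\ge cw/H_k$.*

*Proof.* See Appendix C. ∎

Apply Proposition 2 with $\delta=c/H_k$, $L=CH_k$ and $n=c\min\{\sqrt{H_{k-1}/H_k},1/(\epsilon H_k)\}$. Since $K\ge2$, powers of $H_k$ can be absorbed, and we obtain
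$$\min\{H_{k-1},1/\epsilon\}\le K^{CH_k},\qquad 1\le k\le M. \tag{5}$$

Iterating (5) gives a bound with $M-1$ logarithms. To obtain the exact number we show that the last time scale is of little use. Informally, two long-lived memory states cannot protect both boundaries.

**Proposition 4.** *There is a constant $\Lambda$ with the following property. If $M\ge2$ and $H_1<\infty$, then every block of ratio $\Lambda$ and level*
$$CH_1^5\le w\le c/(\epsilon H_1^5)$$
*has $U\ge cw/H_2^4$.*

*Proof.* See Appendix D. ∎

Propositions 2 and 4 give $1/\epsilon\le CH_1^{10}K^{CH_2^4}$. By (5), either $1/\epsilon$ or $H_1$ is at most $K^{CH_2}$. In both cases,
$$1/\epsilon\le K^{CH_2^4}. \tag{6}$$

### C. Policies that Meet the Bound

Let $x_*$ be a large constant, and take $\epsilon_0\le1/x_*$. For $m\ge1$ with $x_m\ge x_*$, the policy $\pi_m$ has the $m+2$ states HOLD, RETURN and PUSH$_1,\dots,$PUSH$_m$. All assistance is at full power.

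- If $Q_1=0$, assist PU 2 if it is busy, and otherwise send an SU packet. Enter PUSH$_j$ with probability $1/x_j$ for $1\le j\le m$, and HOLD with the remaining probability.
- If $Q_2=0<Q_1$, assist PU 1 and enter RETURN.
- If both PUs are busy, act according to the memory.
  - In RETURN, assist PU 1 and stay.
  - In HOLD, assist PU 1 with probability $(\lambda-r)/\gamma$ and PU 2 otherwise, and stay.
  - In PUSH$_j$, assist PU 2. Move to HOLD with probability $x_j^{-3}$, and otherwise stay.

Since $x_{j-1}\ge2x_j$ for $1\le j\le m$, we have $\sum_{j=1}^m1/x_j\le2/x_m\le1/2$.

The policy $\pi_0$ has two states, RETURN and PUSH, with the same controls. It enters PUSH whenever $Q_1=0$ and never changes state in an interior slot.

A push of mean length $L$ moves $Q_1$ away from zero, after which HOLD keeps it driftless. Roughly, this controls the waste at levels between $L$ and an exponential of a power of $L$. The $m$ push lengths are chosen so that these ranges join up.

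**Proposition 5.** *If $m\ge0$ and $x_m\ge x_*$, then $\pi_m$ is admissible and has throughput at least $\epsilon x_m^{-C}$.*

*Proof.* See Appendix E. ∎

We can now state the main result.

**Theorem 6.** *In the model of Section II there are $c,C,\epsilon_0>0$, depending only on $r$ and $\gamma$, such that for all $M\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$c\,x_{M-2}^{\,c}\ \le\ K_M(\epsilon)\ \le\ C\,x_{M-2}^{\,C}.$$
*In particular, $K_1(\epsilon)\ge K_2(\epsilon)\ge c\,\epsilon^{-c}$.*

*Proof.* For the upper bound, use $\pi_m$ with the largest $m\le M-2$ such that $x_m\ge x_*$. Either $m=M-2$ or $x_m<e^{x_*}$. In both cases Proposition 5 and (3) give the claim.

For the lower bound, fix a policy as in Section III-B. Let $F(x)=K^{C_1x^4}$, where $C_1\ge1$ exceeds the constants in (5) and (6). Starting from $H_M=2$, apply (5) $M-2$ times to get $\min\{H_2,1/\epsilon\}\le F^{\circ(M-2)}(2)$. Then (6) gives $1/\epsilon\le F^{\circ(M-1)}(2)$.

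Every $x\ge F(2)$ satisfies $x\ge\max\{6,C_1\ln K\}$, and hence $F(x)^6\le\exp(x^6)$. It follows that
$$1/\epsilon\le\exp^{\circ(M-2)}\bigl(F(2)^6\bigr).$$
Thus $x_{M-2}\le K^{96C_1}$. Finally, $K\le2R^\star/\bar r$ by (3). ∎

## IV. Memory Requirements

Let $\log^*(1/\epsilon)$ be the least $j$ with $x_j=1$.

**Corollary 7.** *There is a constant $\bar K$ such that, for every fixed $K'\ge\bar K$, the least $M$ with $K_M(\epsilon)\le K'$ is $\log^*(1/\epsilon)+O(1)$ as $\epsilon\to0$.*

*Proof.* For $M=\log^*(1/\epsilon)+2$, Theorem 6 gives $K_M\le C$. Conversely, for small $\epsilon$, the condition $K_M\le K'$ forces $M\ge2$ and $x_{M-2}\le(K'/c)^{1/c}$. A bounded number of further logarithms then reaches one. ∎

Since $\mathcal C_0(M)\subseteq\mathcal C_1$, the optimal throughput in $\mathcal C_1$ is $\Theta(\epsilon)$. PU priority therefore costs at most a constant factor, and Theorem 6 also holds with $\mathcal C_1$ as the benchmark. Stability alone needs no memory, since assisting a uniformly chosen PU stabilizes both queues.

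The next corollary shows that the memory transitions must be random and must depend on the load.

**Corollary 8.** *If the memory update in interior slots is deterministic, a policy in $\mathcal C_0(M)$ has $\bar r\le C\epsilon^{1+c/M}$. Bounded loss then requires $M=\Omega(\ln(1/\epsilon))$. If $P$ is any fixed matrix, then $\bar r\le C\epsilon^{1+c_P}$ for some $c_P>0$ independent of $\epsilon$.*

*Proof.* Let $k$ be the least index with $H_k<\infty$. By (5), $K\ge\epsilon^{-1/(CH_k)}$. The number $H_k$ depends only on $P$, and it is at most $M+1$ if $P$ is deterministic. ∎

## V. Conclusions

The optimality of memoryless sensing policies proved in [2] does not extend to two PUs. In the model studied here, no fixed number of memory states retains a fixed fraction of the optimal throughput at all loads. Each state after the second applies one more logarithm to the loss, until the loss is bounded. We have not determined the exponents in Theorem 6. Binding power budgets and more than two PUs also remain open.

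## Appendix A: Proof of Lemma 1

We have $|\Delta W|\le2$, $\mathbb E_t\Delta W\ge-\epsilon$ and $\mathbb E_t(\Delta W)^2\ge\sigma^2$. Taylor's formula gives a constant $c_0>0$ with
$$\mathbb E_te^{s\Delta W}\ge1-s\epsilon+c_0s^2,\qquad0<s\le1. \tag{7}$$
For $s=\max\{1/w,2\epsilon/c_0\}$, the drift of $e^{sW}$ is at least $c_0s^2/2$. Up to time $\tau$ this process is at most $e^{s(\Lambda w+2)}$, which proves the bound on $T$.

Optional stopping in (2) gives the identity in (4). The last inequality follows from $|W(\tau)-w|\ge w/2$ and $\mathbb E|N(\tau)|\le\sqrt T\le w/4+T/w$.

Given its services, a free queue at time $t$ is a shifted binomial variable with variance at least $\sigma^2t$. It lies in $(0,n)$ with probability at most $Cn/\sqrt t$. This is at most $1/2$ for a suitable $t$ of order $n^2$, and the Markov property completes the proof. ∎

## Appendix B: Proof of Proposition 2

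We may assume $n\ge6L$. We bound from below the mean time between visits to $W=0$, in three stages.

*From $0$ to $4L$.* The first slot gives $W\ge1$ with probability at least $\lambda$. By (7), $e^{\epsilon W/c_0}$ is a submartingale. Since $\epsilon L\le C$, optional stopping shows that $W$ reaches $[4L,4L+2)$ before returning to zero with probability at least $c/L$.

*From $4L$ to $n$.* For $w\in[L,n]$, Lemma 1 gives $\epsilon T\le\delta w/2$. So $X=W(\tau)/w$ satisfies $0\le X\le\Lambda+2$ and $\mathbb EX\ge1+\delta/2$. Put
$$\theta=\frac{\ln(1+\delta/2)}{\ln(\Lambda+2)}\in[c\delta,1/2].$$
Then $\mathbb EX^{1-\theta}\ge(\Lambda+2)^{-\theta}\,\mathbb EX\ge1$.

Run consecutive blocks until one ends outside $[L,n]$. This happens almost surely, because $W$ increases with probability at least $c$ in every slot. At the block endpoints, $W^{1-\theta}$ is a bounded submartingale. The probability $q$ of finishing above $n$ therefore satisfies
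$$(4L)^{1-\theta}\le L^{1-\theta}+q\,((\Lambda+2)n)^{1-\theta}.$$
Hence $q\ge c(L/n)^{1-\theta}$. On this event $W$ has not visited zero.

*From $n$ to $0$.* The process $W(t)+\epsilon t$ is a submartingale with bounded increments, so this stage has mean length at least $n/\epsilon$.

The mean return time is thus at least $c(n/L)^\theta/\epsilon$ from each of the finitely many memory states. The martingale law of large numbers, applied to truncated return times, gives $\bar r\le C\epsilon(L/n)^\theta$. Hence $n/L\le(CK)^{1/\theta}\le K^{C/\delta}$. ∎

## Appendix C: Proof of Proposition 3

We begin with an exit-time estimate that is uniform in the drift.

**Lemma 9.** *Let $Y$ have constant drift $v$, with $|\Delta Y|\le b$ and $\mathbb E_t(\Delta Y)^2\ge\sigma^2$. If $n\ge b$ and $Y(0)=y\in(0,n)$, then the mean exit time from $(0,n)$ is at most $C(y+b)n$.*

*Proof.* Suppose $R\ge\max\{y,b\}$ and $|v|R\le\sigma^2/2$. On $(0,R)$ the drift of $Y(R-Y)$ is at most $-\sigma^2/2$, and at exit its value is at least $-2bR$. So the mean exit time $T_R$ from $(0,R)$ is at most $2(y+2b)R/\sigma^2$. This settles the case $|v|n\le\sigma^2/2$.

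Now let $|v|n>\sigma^2/2$. If $v<0$, the mean exit time is at most $(y+b)/|v|$, which suffices.

If $v>0$, put $R=\sigma^2/(2v)<n$. From any point, the mean exit time from $(0,n)$ is at most $2n/v\le CnR$. This suffices when $R\le y+b$. Otherwise, the probability $q$ of leaving $(0,R)$ upward satisfies $qR-b\le y+vT_R\le2y+2b$. The mean exit time is then at most $T_R+CqnR\le C(y+b)n$. ∎

We use the following standard fact. Suppose a finite chain $P$ reaches a state $\rho$ in mean time at most $H$ from every state. Let $d$ be a function with stationary mean $v$, and let $h(z)$ be the expected sum of $d-v$ before reaching $\rho$ from $z$. Then
$$d+Ph-h=v,\qquad |h|\le H\max|d-v|. \tag{8}$$

**Lemma 10.** *Let $H=H_k<\infty$, $H\le n$ and $n^2\le H_{k-1}/H$. A free queue started at $1$, with any memory state, leaves $(0,n)$ in mean time at most $CHn$.*

*Proof.* Let $\mathcal B$ attain $H_k$, and call its elements roots. For a root $\rho$, let $p_\rho$ be the probability that the next root visited after $\rho$ is different from $\rho$. If $p_\rho>0$, deleting $\rho$ from $\mathcal B$ and using Wald's identity gives $H_{k-1}\le H+H/p_\rho$. In all cases, therefore, $p_\rho\le2H/H_{k-1}\le2/n^2$.

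First start the queue at $x\in(0,n)$ and the memory at a root $\rho$. Modify the process by redirecting to $\rho$ every transition into a root. Apply (8) to the modified chain, with $d$ the drift of the queue $Q_i$.

The process $Y=Q_i+h(Z)+2H$ has constant drift and increments at most $5H$ in absolute value. It lies in $(0,5n)$ while $Q_i\in(0,n)$, and the arrivals ensure $\mathbb E_t(\Delta Y)^2\ge\sigma^2$. By Lemma 9, the modified queue exits in mean time at most $C(x+H)n$.

Each visit to $\rho$ leads to a change of root with probability $p_\rho$. So the two processes separate before this exit with probability at most $Cp_\rho(x+H)n$. After separation, the remaining mean time is at most $Cn^2$ by Lemma 1. The unmodified queue therefore also exits in mean time at most $C(x+H)n$.

Finally, start at $1$ with any memory state. A root is reached in mean time at most $H$, and the queue grows by at most one per slot in the meantime. The claim follows. ∎

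*Proof of Proposition 3.* Let $\beta$ be the first boundary slot, $\beta'=\min\{\beta,\tau\}$ and $t_0=\lfloor w^2/256\rfloor$. We first show that a constant part of the block typically remains after $\beta$, unless the waste is already large.

Mark the free process with tildes. Condition on its controls, its services and its total arrivals $A_1+A_2$ in the first $t_0$ slots. These determine $\tilde N$. For $w\ge C$, the inequalities of Kolmogorov and Chebyshev show that both of the following hold with probability at least $1/2$:

- $\max_{t\le t_0}|\tilde N(t)|<w/8$;
- at least $\sigma^2t_0$ slots have exactly one arrival.

Under the conditioning, the single arrivals go to the two queues by independent fair coins. By the central limit theorem, $\tilde Q_1(t_0)\notin(0,2w)$ then has conditional probability at least $c$. This event forces $\beta'\le t_0$.

Thus, with probability at least $c$, the real process has $\beta'\le t_0$ and $\max_{t\le\beta'}|N(t)|<w/8$. Applying Kolmogorov's inequality again from time $\beta'$, we find that the event
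$$\mathcal E=\Bigl\{\beta'\le t_0,\ \max_{t\le\beta'+t_0}|N(t)|<w/4\Bigr\}$$
has probability at least a constant $c_1>0$.

If $\sum_{t<\tau}u(t)\ge w/2$ with probability at least $c_1/2$, the proposition holds. Otherwise, with probability at least $c_1/2$, this sum is below $w/2$ and $\mathcal E$ occurs. Since $2\epsilon t_0\le w/4$, equation (2) then gives $\tau>\beta'+t_0$, so that $\beta'=\beta$. Hence
$$\mathbb E(\tau-\beta)^+\ge cw^2 .$$

The interval $[\beta,\tau)$ consists of boundary slots, each followed by a possibly empty run of interior slots. A nonempty run starts with some queue at $1$ and ends by the time that queue leaves $(0,2w)$. Its conditional mean length is at most $CH_kw$ by Lemma 10. The mean number of boundary slots is at most $U/r$. Therefore $cw^2\le CH_kwU$. ∎

## Appendix D: Proof of Proposition 4

Write $H=H_2$ and $G=H_1\ge H$. Let $\mathcal B=\{a,b\}$ attain $H_2$. Define $p_a,p_b$ as in Lemma 10, and label the roots so that $p:=p_b\le p_a$. Let $\chi(z)$ be the probability of reaching $a$ before $b$ from $z$ under $P$. Then
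$$P\chi-\chi=p\mathbf 1_b-p_a\mathbf 1_a. \tag{9}$$

Apply (8) to $P$, with $d$ the interior drift of $(Q_1-Q_2)/2$. Here $|d-v|\le1$, so the solution $h$ has oscillation at most $2G$. Normalize it by $h(b)=0$. Exchanging the names of the queues changes the sign of $h$, so we may assume $h(a)=-\ell$ with $0\le\ell\le2G$. Stopping at $\mathcal B$ gives
$$h=-\ell\chi+g,\qquad|g|\le H.$$

Put $Y_1=Q_1+h(Z)$ and $Y_2=Q_2-h(Z)$. In interior slots,
$$\mathbb E_t\Delta Y_1=v+\tfrac12(\mathbb E_tu-\epsilon),\qquad \mathbb E_t\Delta Y_2=-v+\tfrac12(\mathbb E_tu-\epsilon). \tag{10}$$
Boundary slots change $Y_1-Y_2$ by at most $CG$, and their long-run mean frequency is at most $\epsilon/r$. Admissibility gives $\mathbb E[Y_1(t)-Y_2(t)]/t\to0$. Hence
$$\eta:=|v|+\epsilon\le CG\epsilon.$$

The ratio $\Lambda$ is chosen below. Once it is fixed, the constants in the assumed range of $w$ can be chosen so that $w/\Lambda\ge2G^2$ and $\epsilon T\le w/16$. We may also assume $U\le w/16$. By (4), $T\ge w^2/8$. Define
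$$D=1+\ell^2p,\qquad J=-\mathbb E\sum_{t<\tau:\,Q_1(t)=0}\Delta\chi(Z).$$
We bound $\ell J$ from below and from above.

**Step 1: lower bound.** Let $f=Y_2^2/W$ and $y=Y_2/W$. We have $|y|\le2$ up to time $\tau$, and the exact identity
$$\Delta f=2y\,\Delta Y_2-y^2\Delta W+\frac{\xi^2}{W+\Delta W},\qquad \xi=\Delta Y_2-y\,\Delta W .$$

If $Q_2=0$, then $\Delta f\ge-f\ge-C$. If $Q_1=0$, then $|y-1|\le2G/W$, and so
$$\Delta f\ge-2\Delta h-C\ge2\ell\Delta\chi-CH.$$

In an interior slot, the two arrivals enter $\xi$ with coefficients $-y$ and $1-y$. Hence $\mathbb E_t\xi^2\ge\sigma^2/2$. Also $|\xi-\ell\Delta\chi|\le5H$, which gives $\xi^2\ge\ell^2(\Delta\chi)^2/2-25H^2$. Averaging these bounds, with weight $\sigma^2/(200H^2)$ on the second, yields
$$\mathbb E_t\xi^2\ge c+c\,\ell^2H^{-2}\,\mathbb E_t(\Delta\chi)^2 .$$

Let $\sum'$ denote summation over the interior slots of the block. Since $\mathbb Ef(\tau)\le4\mathbb EW(\tau)\le8w$, summing the drifts gives
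$$8w\ge c\,\mathbb E{\sum}'\frac1W+\frac{c\,\ell^2}{\Lambda wH^2}\,\mathbb E{\sum}'(\Delta\chi)^2-2\ell J-C(HU+\eta T). \tag{11}$$
The constants in (11) do not depend on $\Lambda$.

To bound the first sum, consider $W\ln(W/w)$. Its drift in the block is at most $(1+\ln\Lambda)(\mathbb E_tu+\epsilon)+4/W$. It is never below $-w$, and by (4),
$$\mathbb E[W(\tau);\,W(\tau)\ge\Lambda w]\ge w-\epsilon T-w/\Lambda\ge7w/16 .$$
It follows that $4\,\mathbb E\sum_{t<\tau}1/W\ge\frac14w\ln\Lambda-2w$. Boundary slots contribute at most $U/r\le Cw$ to this expected sum. We now fix $\Lambda$ so large that the first term on the right of (11) is at least $9w$.

To bound the second sum, let $\psi=\chi(1-\chi)$. Then $(\Delta\chi)^2=(1-2\chi)\Delta\chi-\Delta\psi$. By (9), in interior slots,
$$\mathbb E_t(\Delta\chi)^2\ge p\mathbf 1_{\mathcal B}-\mathbb E_t\Delta\psi .$$
Moreover, $H\mathbf 1_{\mathcal B}\ge1+Pt_{\mathcal B}-t_{\mathcal B}$. Thus
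$$\mathbb E_t(\Delta\chi)^2\ge p/H+\mathbb E_t\Delta\Psi,\qquad\Psi=pt_{\mathcal B}/H-\psi .$$
We have $|\Psi|\le1$, and its increments telescope over each interior run. Hence $\mathbb E\sum'(\Delta\chi)^2\ge pT/H-C(1+U)$.

Substituting into (11), and using $T\ge w^2/8$ and $\ell^2\le w$, gives
$$cDw/H^3\le2\ell J+C(HU+\eta T+1). \tag{12}$$

**Step 2: upper bound.** An *excursion* begins just after each slot of the block with $Q_1=0$. It ends at the first time, possibly immediately, at which $Q_1=0$ or the block ends. By telescoping, $J$ is at most one plus the expected sum of the net changes of $\chi$ over the excursions.

Fix an excursion, condition on its past, and restart the clock at its beginning. Let $e$ be its end and $\omega=\mathbb E\sum_{t<e}(u+\eta)$. We claim that
$$\ell\,\mathbb E[\chi(Z(e))-\chi(Z(0))]\le CD(H+\omega). \tag{13}$$

Put $\varrho=\sigma^2\ell/(8D)$. If $\varrho\le H$, then $\ell\le CDH$ and (13) is immediate. Otherwise, let $\nu$ be the first time at which the excursion ends, $Z=a$, or $Q_1\ge\varrho$. All slots before $\nu$ are interior, because $\varrho\le2G<W$. By (9),
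$$\mathbb E[\chi(Z(e))-\chi(Z(0))]\le p\,\mathbb E\nu+\Pr\{Q_1(\nu)\ge\varrho\}. \tag{14}$$

Let $V=Q_1+g(Z)+H=Y_1+\ell\chi(Z)+H$. Then $V(0)\le3H$, and $Q_1\le V\le4\varrho$ up to time $\nu$. By (9) and (10), its drift before $\nu$ lies between $-\eta$ and $\ell p+\mathbb E_tu+\eta$. The drift of $V^2$ is therefore at least $\sigma^2-8\varrho\eta$. Optional stopping gives
$$\mathbb EV(\nu)\le3H+\ell p\,\mathbb E\nu+\omega,\qquad \sigma^2\,\mathbb E\nu\le4\varrho\,\mathbb EV(\nu)+8\varrho\omega .$$

Since $4\varrho\ell p\le\sigma^2/2$, these inequalities imply $\mathbb E\nu\le C\varrho(H+\omega)$ and $\mathbb EV(\nu)\le C(H+\omega)$. Also $p\varrho^2\le1$. By Markov's inequality, the right side of (14) is at most $C(H+\omega)/\varrho$. This proves (13).

The mean number of excursions is at most $U/r$, so summing (13) gives
$$\ell J\le2G+CD(HU+\eta T). \tag{15}$$

Combining (12) and (15), we obtain $U\ge cw/H^4-C(\eta T+G)$. Here $\eta T\le CG\epsilon w^2$ and $H\le G$. For $CG^5\le w\le c/(\epsilon G^5)$, with suitable constants, the subtracted term is at most half of the first. ∎

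## Appendix E: Proof of Proposition 5

All blocks here have ratio $2$. The constants do not depend on $m$ or on the choice of the large number $x_*$. Define
$$\phi(y)=\max\bigl(\{1\}\cup\{x_j^2:\ 1\le j\le m,\ 12x_j^3\le y\}\bigr).$$

**Step 1: waste in a block.** We claim that there is a constant $C_2\ge1$ such that, for $4\le y\le w$,
$$U\le C_2\,\frac{y+T/y}{\phi(y)}\quad(m\ge1),\qquad U\le C_2\,(1+T/y)\quad(m=0). \tag{16}$$
The proof allows queue 2 to have any arrival rate in $[\lambda-\gamma/8,\lambda]$. This is needed in Step 2.

Let $B_i$ be the mean number of slots of the block with $Q_i=0$. Interior slots have no waste, so $U\le2(B_1+B_2)$.

Once $Q_2=0$, PU 2 receives no help until $Q_1=0$. In the meantime $Q_2$ is a birth–death chain with upward drift at least $\gamma/8$, so its mean number of visits to zero is at most $C$. Hence $B_2\le C(1+B_1)$.

After each slot with $Q_1=0$, start a run that lasts until $Q_1\notin(0,y/2)$. Inside the block such a run has $Q_2>0$, so it follows the free process. If the block ends first, complete the run with the free process. Let $\bar t$ be the mean length of a completed run.

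The runs are disjoint, and at most one is cut by the end of the block. By Lemma 1,
$$\bar t\,B_1\le T+Cy^2 .$$

For $m=0$, the queue has drift at least $\gamma/4$ during a run. The term $Cy^2$ then improves to $Cy$. The queue also avoids zero with probability at least $c$, so $\bar t\ge cy$. This proves the second bound in (16).

Let $m\ge1$. In HOLD, $Q_1$ is a lazy symmetric walk, and its mean exit time from $x\le y/4$ is at least $xy/4$. A run starts at $1$ in HOLD with probability at least $\lambda/2$, so $\bar t\ge cy$.

Now suppose $y\ge12L$, where $L=x_j^3$. With probability $\lambda/x_j$, the run starts at $1$ in PUSH$_j$. The push lasts between $L$ and $2L$ slots with probability at least $c$. Independently, the unassisted walk stays at or above $1+\gamma t/8$ for all $t$ with probability at least $c$, because its drift is at least $\gamma/4$.

On these events the run enters HOLD at a point of $[\gamma L/8,y/4]$. Therefore $\bar t\ge cyL/x_j=cyx_j^2$. We conclude that $\bar t\ge cy\phi(y)$. Since $\phi(y)\le y$, the first bound in (16) follows.

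**Step 2: blocks exit downward with probability at least $c$.** We prove this for all levels $w\ge w_0$, where $w_0$ is a large constant.

Put $\alpha=8C_2^2$. Let primes refer to the law under which queue 2 has arrival rate $\lambda-\alpha/w$ and the policy is unchanged. Using (16) with $y=w/(4C_2)$,
$$0\le\mathbb E'W(\tau)\le w+U'-\frac{\alpha T'}{w}\le\frac{5w}4-\frac{\alpha T'}{2w}.$$
Thus $T'\le w^2$, and the downward exit has probability at least $3/8$ under the new law.

Up to time $\tau$, the relative entropy of the new law with respect to the original one is at most $T'(\alpha/w)^2/\sigma^2\le C$. By the data processing inequality, the original probability $q$ of a downward exit satisfies $\frac38\ln(1/q)\le C+\ln2$.

**Step 3: return from high levels.** Put $w_1=12x_m^3$ if $m\ge1$, and $w_1=10C_2/\epsilon$ if $m=0$. In both cases $w_0\le w_1\le C/\epsilon$. We first find a nonincreasing function $\delta\ge0$ on $[w_1,\infty)$ such that
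$$U\le\delta(w)w+\frac{\epsilon T}2\quad(w\ge w_1),\qquad \delta(w_1)+\int_{w_1}^\infty\frac{\delta(w)}w\,dw\le\frac C{x_m}. \tag{17}$$

For $m=0$, take $\delta=0$. Indeed $T\ge w/4$, so (16) with $y=w$ gives $U\le5C_2T/w\le\epsilon T/2$.

For $m\ge1$, again use (16) with $y=w$.

- If $w\le1/\epsilon$, then $T\le Cw^2$, and we take $\delta(w)=C/\phi(w)$.
- If $w>1/\epsilon$, then (4) gives $w+T/w\le4U+9\epsilon T$. Since $\phi(w)\ge x_*^2$ and $x_*$ is large, we get $U\le\epsilon T/2$. We take $\delta(w)=0$.

The part of $[w_1,1/\epsilon]$ on which $\phi=x_j^2$ has logarithmic length at most $3x_j$. So the integral in (17) is at most $C\sum_j1/x_j\le C/x_m$. This proves (17).

Define a concave function $\Phi$ by $\Phi(x)=x$ for $x\le w_1/2$, continued with a continuous derivative and
$$\Phi''(x)=-\frac{16}{x}\,\delta\bigl(\max\{x/2,w_1\}\bigr),\qquad x>w_1/2 .$$
By (17), $1/2\le\Phi'\le1$ when $x_*$ is large. For $w\ge w_1$ we have $\Phi''\le-8\delta(w)/w$ on $(w/2,2w)$. Since $|W(\tau)-w|\ge w/2$,
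$$\mathbb E\Phi(W(\tau))\le\Phi(w)+\Phi'(w)(U-\epsilon T)-\delta(w)w\le\Phi(w)-\epsilon T/4 .$$
Summing over consecutive blocks shows that, from any level $w$, the mean time to fall below $w_1$ is at most $4w/\epsilon$.

**Step 4: emptying the system.** From a level below $w_1$, make the following attempt. Run consecutive blocks until the level is below $w_0$, abandoning the attempt at the first upward exit. Then wait up to $\lceil w_0\rceil$ slots for the system to empty.

Whenever $W>0$, it decreases with probability at least $r(1-\lambda)^2$. Together with Step 2, this shows that an attempt succeeds with probability at least $c^{1+\log_2w_1}\ge w_1^{-C}$.

By Lemma 1, an attempt has mean duration at most $Cw_1^2\le Cw_1/\epsilon$. A failed attempt ends at a level at most $Cw_1$. By Step 3, the next attempt can begin after a further mean time of at most $Cw_1/\epsilon$.

The mean time between visits to $W=0$ is therefore at most $w_1^C/\epsilon\le x_m^{C}/\epsilon$, after enlarging $C$. The memory is redrawn at each such visit, so the visits form a renewal process and $\bar r\ge\epsilon x_m^{-C}$.

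Finally, $W(t)$ is at most twice the time since the last visit. Hence $W(t)/t\to0$ almost surely. Since $W(t)/t\le2$, the convergence also holds in mean, and $\pi_m$ is admissible. ∎
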